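# Minimax Length of Nonparametric Adaptive Tests in Cognitive Diagnosis: A Sharp Law for Single-Attribute Items under Every Hierarchy

Claude

*Autonomous unpublished manuscript*

Nonparametric classification recovers an examinee's attribute profile without calibrated items, provided that each response takes its ideal value with probability at least $0.5+\delta$ and the test is long enough. This paper determines how long an adaptive test must be. We assume that the fixed margin $\delta$ and the prerequisite hierarchy are known, and that items of each type are in unlimited supply. For items that measure one attribute together with its prerequisites, an explicit formula gives the minimax expected length at error probability $\varepsilon\le 1/2$. Its ratio to the optimum tends to 1 as $K/\varepsilon\to\infty$, uniformly over all hierarchies on $K$ attributes. For conjunctive items that combine up to $r$ attributes, the antichain polynomial of the hierarchy gives the optimum within an asymptotic factor of 2. It gives the exact constant when the width of the hierarchy grows and $r$ grows slowly with it. The lower bounds hold even under a DINA model with known parameters.

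Key words: cognitive diagnosis, nonparametric classification, adaptive testing, attribute hierarchy, minimax test length.

## 1. Introduction

Diagnosis in the classroom calls for tests that need no calibration sample and are short enough to give. Wang and Douglas (2015) addressed the first requirement. They showed that a single subject can be classified consistently when masters answer correctly with probability bounded above 0.5 and nonmasters with probability bounded below 0.5. They also pointed to large numbers of attributes and to adaptive testing as natural settings for the method. This paper addresses the second requirement in those settings. Under the same condition on responses, we find the smallest possible test length to first order, for single-attribute items and an arbitrary prerequisite structure. We first describe the structures and items considered.

### 1.1. Attribute Hierarchies and Conjunctive Items

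An attribute hierarchy (Leighton, Gierl, & Hunka, 2004) is a partial order $\prec$ on a set $\mathcal P$ of $K$ attributes, where $k\prec k'$ means that $k$ is a prerequisite of $k'$. A *profile* is a set $\alpha\subseteq\mathcal P$ of mastered attributes that contains all prerequisites of its members. Let $L$ be the number of profiles. Without prerequisites, $L=2^K$.

A *chain* is a set of pairwise comparable attributes, and an *antichain* is a set of pairwise incomparable ones. The *width* $w$ is the largest size of an antichain. By the theorem of Dilworth (1950), $\mathcal P$ can be partitioned into $w$ chains.

Following Doignon and Falmagne (1999), the *inner fringe* $\partial^-\alpha$ consists of the maximal elements of $\alpha$. The *outer fringe* $\partial^+\alpha$ consists of the minimal elements of $\mathcal P\setminus\alpha$. Both are antichains, so the fringe $\partial\alpha=\partial^-\alpha\cup\partial^+\alpha$ has at most $2w$ elements. The set $\alpha\triangle\{k\}$, obtained by changing the status of $k$, is a profile exactly when $k\in\partial\alpha$. The map $\alpha\mapsto\partial^+\alpha$ is a bijection from profiles to antichains.

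The row of the Q-matrix for item $j$ specifies a nonempty set $B_j$ of attributes. The ideal response $\eta_j$ is 1 if $B_j\subseteq\alpha$ and 0 otherwise, and the observed response is $Y_j$. Adding prerequisites to $B_j$ does not change $\eta_j$. Thus a *single-attribute item*, with $B_j=\{k\}$, may require $k$ and all its prerequisites.

### 1.2. Nonparametric Classification and Adaptive Testing

Chiu and Douglas (2013) classified subjects by Hamming distance to ideal response patterns, and Wang and Douglas (2015) gave the consistency theory. Cui, Liu, and Xu (2025) developed consistency theory for more general response models, with $K$ fixed. Chang, Chiu, and Tsai (2019) proposed an adaptive version of the Hamming classifier.

Optimal adaptive rates are known when response distributions are given and the set of profiles is fixed (Chernoff, 1959; Tatsuoka & Ferguson, 2003; Nitinawarat, Atia, & Veeravalli, 2013). In that limit, the cost of finding the profile is negligible next to the cost of confirming it, which need not be true when $K$ is large. Naghshvar and Javidi (2013) gave general bounds that allow the number of hypotheses to grow.

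For arbitrary hierarchies and error-free responses, Linial and Saks (1985) showed that order $\log L$ single-attribute items are necessary and sufficient. Searching each chain of a Dilworth partition separately is also a familiar device (e.g., Tao, 2018). With the noisy binary search of Feige, Raghavan, Peleg, and Upfal (1994), it uses order $w\log(K/\varepsilon)$ items.

Exact constants under noise are known for special structures. Let $p<1/2$ be the probability of a nonideal response, let $q=1-p$, and put

$$C=q\log(2q)+p\log(2p),\qquad D=(q-p)\log(q/p).$$

The work closest to ours is that of Gu and Xu (2023). Their result on noisy binary search says that a single chain requires asymptotically $(1-\varepsilon)(\log K)/C+2\log(1/\varepsilon)/D$ items. Sharp results without prerequisites appear in Gu, Li, and Xu (2025) and in Hintze, Krieg, Scheftelowitsch, and Zhu (2025). To our knowledge, no sharp law has been given for general hierarchies.

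The law obtained here is as follows. For $k\in S\subseteq\partial\alpha$, let $d_S(k)$ be the number of other members of $S$ comparable with $k$, or 1 if there are none. Define

$$V(S)=\sum_{k\in S}\log\frac{w}{\varepsilon\,d_S(k)},\qquad v(\alpha)=\max_{S\subseteq\partial\alpha}V(S),$$

and, summing over all profiles,

$$F=F(\mathcal P,\varepsilon)=\frac1C\log\sum_{\alpha}\exp\left\{\frac CD\,v(\alpha)\right\}.\tag{1}$$

Under the conditions of Section 2.1, Theorem 1 shows that the minimax expected length with single-attribute items is $(1+o(1))(1-\varepsilon)F$. For items that combine attributes, Theorem 2 compares the optimum with

$$G=\frac1C\log\sum_{A\text{ an antichain}}\left(\frac w\varepsilon\right)^{C|A|/D}.\tag{2}$$

To interpret (1), suppose that a test gives weight $\mu(\alpha)$ to profile $\alpha$. It can locate that profile with about $\log(1/\mu(\alpha))/C$ items and confirm it with about $v(\alpha)/D$ more. Choosing $\mu$ to make this total the same for all profiles gives $F$. The proof must show that these two costs cannot be shared. It must also show that both can be attained although the search makes errors along the way.

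## 2. Optimal Test Length Theory

We first state the conditions and the criterion of optimality. We then construct a test and prove a matching lower bound.

### 2.1. Assumptions and Conditions

**Assumption 1.** The hierarchy is known. The subject has a profile $\alpha$ that does not change during the test.

**Assumption 2.** The pool consists of an unlimited supply of items for each nonempty set $B$ of at most $r$ attributes, and each item's set is known.

**Condition (a).** For a known $\delta\in(0,0.5)$, the conditional probability that $Y_j\ne\eta_j$, given everything preceding that response, is at most $p=0.5-\delta$.

**Condition (b).** The margin $\delta$ is fixed, $0<\varepsilon\le1/2$, and $K/\varepsilon\to\infty$. The hierarchy may vary arbitrarily.

Condition (a) follows from local independence and Condition (a′) of Wang and Douglas (2015). It also permits local dependence. Condition (b) covers a fixed hierarchy with vanishing error, a growing hierarchy with fixed error, and everything in between.

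A *test* selects items sequentially, possibly at random, stops after $J$ items, and reports a profile $\hat\alpha$. It is *$\varepsilon$-reliable* if $P(\hat\alpha\ne\alpha)\le\varepsilon$ for every profile and every response mechanism satisfying Condition (a). Define

$$J_r^*=\inf_{\varepsilon\text{-reliable tests}}\ \sup_{\text{profiles, mechanisms}}E[J].$$

Write $\lambda=\log(q/p)$, $\ell=\log(w/\varepsilon)$, and $M=\log L+w\ell$. Each term of $V(S)$ lies in $(0,\ell]$, and $V(\partial^+\alpha)=\ell|\partial^+\alpha|$. Hence

$$\max\left\{\frac{\log L}{C},\frac{w\ell}{D}\right\}\le G\le F\le\frac{\log L}{C}+\frac{2w\ell}{D},\tag{3}$$

so $F$ and $G$ both have order $M$. Because $L\ge K+1$, Condition (b) gives

$$\frac Mw\ge\log\frac1\varepsilon+\log w+\frac{\log K}{w}\to\infty.\tag{4}$$

Throughout, $\gamma\in(0,1/4]$ is an auxiliary constant. Constants in $O(\cdot)$ depend only on $\delta$, and those in $O_\gamma(\cdot)$ depend only on $\delta$ and $\gamma$. By (3) and (4), a quantity bounded by $O(\sqrt\gamma M)+O_\gamma(w)$ for every $\gamma$ is both $o(F)$ and $o(G)$.

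### 2.2. Asymptotic Results

Six propositions precede the theorems. The first four supply the parts of the test, under Assumptions 1 and 2 and Condition (a). The last two give the lower bound.

**Proposition 1.** *Suppose that a test gives a random number $n$ of items with a common ideal response, possibly interleaved with other items. Let $Z$ be the running number of ideal responses minus the number of nonideal responses to these items. Conditionally on any history preceding them:*

*(i) The probability that $-\lambda Z$ ever reaches $y>0$ is at most $e^{-y}$.*

*(ii) If the test keeps $|Z|$ below a constant, then $(q-p)E[n]\le E[Z_{\rm final}]$.*

**Proof:** Suppose that a response is nonideal with conditional probability $p'\le p$. Then $p'q/p+(1-p')p/q\le1$, so $e^{-\lambda Z}$ is a nonnegative supermartingale. Its maximal inequality gives (i). Each of the items increases $Z$ by at least $q-p$ in conditional mean. Summing up to a fixed time and letting that time grow gives (ii). □

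To *check* a set $B$ at level $s$, give items for $B$ until the numbers of correct and incorrect answers differ by $\lceil s/\lambda\rceil$, and report the majority. By Proposition 1, the report differs from the ideal response with probability at most $e^{-s}$. The expected length of a check is at most $s/D+O(1)$.

The next proposition treats one chain. It uses the bisection rule of Horstein (1963) and Burnashev and Zigangirov (1974). We give a proof because we need unequal weights and have only Condition (a).

**Proposition 2.** *Let $c_1\prec\dots\prec c_m$ be a chain, of which $X$ members are mastered. Let $\pi$ be a positive distribution on $\{0,\dots,m\}$. A procedure using single-attribute items returns $X$ with probability at least $1-\gamma$, and has expected length at most*

$$\frac{1+\gamma}{C}\log\frac1{\pi(X)}+O_\gamma(1).$$

**Proof:** Give each value $x$ the initial weight $\pi(x)$ and a counter set to zero. In a *search step*, choose a median $x$, so that the values below $x$ and the values above $x$ each carry at most half the total weight. Give an item for $c_{\max(x,1)}$. Multiply by $2q$ the weights above $x$ if the answer is correct, and the weights below $x$ if it is incorrect. Multiply all remaining weights by $2p$. The total weight does not increase.

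Next add 1 to the counter of $x$. If this counter now equals $j$, where $j-1$ inspections have been made so far, reset it and make the $j$th *inspection*. This consists of checking whichever of $c_x,c_{x+1}$ exist at level $\log(4j^3/\gamma)$. Stop and return $x$ if the reports agree with $X=x$. Inspection $j$ errs with probability at most $\gamma/(2j^3)$, so a wrong value is returned with probability at most $\gamma$.

To bound the length, truncate the procedure after a fixed number of search steps. Let $n$ be the number of search steps, $\nu$ the number of inspections, and $n_X$ the number of steps with median $X$. Inspection $j$ uses up $j$ counts, so $\nu\le\sqrt{2n}$. Inspections that wrongly reject $X$ use up at most $\sum_j j\gamma/(2j^3)\le1$ counts in expectation. The other counts of $X$ are either used by a final accepting inspection or left in its counter, and they number at most $\nu$. Thus

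$$E[n_X]\le1+E\sqrt{2n}.$$

If the median is not $X$, the weight of $X$ is multiplied by $2q$ after an ideal response and by $2p$ otherwise. Its logarithm then gains at least $C$ in conditional mean. If the median is $X$, the logarithm changes by $\log(2p)$. Since the weight never exceeds 1,

$$C\,E[n]\le\log\frac1{\pi(X)}+\bigl(C-\log(2p)\bigr)\bigl(1+E\sqrt{2n}\bigr).$$

The inspections use $O\bigl(E\sum_{j\le\sqrt{2n}}\log(4j^3/\gamma)\bigr)$ items in expectation. For any $\kappa>0$, this sum and $\sqrt{2n}$ are each at most $\kappa n$ plus a constant depending on $\kappa$ and $\gamma$. Taking $\kappa$ small gives the stated bound. The bound does not depend on the truncation, which can therefore be removed. □

**Stage 1 (provisional classification).** Partition $\mathcal P$ into $w$ chains. Let $X_i(\beta)$ be the number of members of chain $i$ in profile $\beta$. Fix a positive distribution $\mu$ on profiles and put $W_0=\mu$.

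For $i=1,\dots,w$, let $\pi_i$ be the distribution of $X_i$ under $W_{i-1}$. Apply Proposition 2 with $\pi_i$ to obtain an estimate $\hat x_i$, and set

$$W_i=\tfrac12W_{i-1}+\tfrac12W_{i-1}(\,\cdot\mid X_i=\hat x_i).\tag{5}$$

Each $\pi_i$ is positive, because $W_{i-1}$ is positive and every value of $X_i$ occurs in some profile. Update (5) trusts each estimate only by half, which limits the harm done by a wrong one. The idea comes from the abstaining predictors of Freund, Schapire, Singer, and Warmuth (1997).

The estimate for a chain makes at most two *claims*: that the attribute in position $\hat x_i$ is mastered, and that the one in position $\hat x_i+1$ is not. We identify a claim with its attribute. Let $\Gamma^-$ contain the claims of mastery and $\Gamma^+$ the claims of nonmastery, so that each has at most $w$ members. Let $\Phi$ be the set of false claims. A wrong estimate makes exactly one false claim, and a correct estimate makes none.

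For $k\prec k'$, say that $k'$ *implies* $k$ if both are in $\Gamma^-$, and that $k$ *implies* $k'$ if both are in $\Gamma^+$. Call a true claim *spurious* if it lies outside $\partial\alpha$ and no true claim implies it.

**Proposition 3.** *Put $h_i=\log(1/\pi_i(X_i(\alpha)))$. Then*

$$E\sum_{i=1}^wh_i\le\frac{\log(1/\mu(\alpha))+w\log2}{1-\gamma}.\tag{6}$$

*The expected length of Stage 1 is at most $(1+O(\gamma))\log(1/\mu(\alpha))/C+O_\gamma(w)$. Also, $E|\Phi|\le\gamma w$, and the expected number of spurious claims is at most $3\gamma w$.*

**Proof:** Update (5) multiplies the weight of $\alpha$ by at least $1/2$. If $\hat x_i$ is correct, it multiplies that weight by at least $e^{h_i}/2$. Since $W_w(\alpha)\le1$,

$$\sum_{i:\ \hat x_i\text{ correct}}h_i\le\log\frac1{\mu(\alpha)}+w\log2.$$

The value $h_i\ge0$ is determined before chain $i$ is searched. Given that history, $\hat x_i$ is correct with probability at least $1-\gamma$. This proves (6) and the bound on $E|\Phi|$. Proposition 2 and (6) give the bound on length.

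Wrongly estimated chains supply at most $\gamma w$ true claims in expectation. Every other claim belongs to a nonrandom list of at most $2w$ attributes, namely the last mastered and first unmastered member of each chain.

Let $k\notin\partial\alpha$ be on this list. If $k$ is mastered, fix $z\in\partial^-\alpha$ above it. Otherwise fix $z\in\partial^+\alpha$ below it. Then $z$ is also on the list, and it is a true claim whenever its own chain is estimated correctly. So $k$ is spurious with probability at most $\gamma$. □

**Stage 2 (confirmation).** This stage decides which claims are false. Checking every claim in full could cost $2w\ell/D$ items, so the evidence must be allocated more carefully. Put

$$s=\log\frac{10w}{\gamma\varepsilon}=\ell+O_\gamma(1).$$

**Proposition 4.** *After Stage 1, the set $\Phi$ can be determined with conditional error probability at most $6we^{-s}$, and with unconditional expected length at most*

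*(i) $v(\alpha)/D+O(\sqrt\gamma\,w\ell)+O_\gamma(w)$, when $r=1$;*

*(ii) $\bigl(|\partial^+\alpha|+\lceil w/r\rceil\bigr)\ell/D+O(r\gamma w\ell)+O_\gamma(w)$, for any $r$.*

**Proof of (i):** *The procedure.* All claims are initially *open*. To *settle* an open claim $k$, check it at level $s$. If the report is mastery, record $k$ and all open claims below it as mastered. Otherwise record $k$ and all open claims above it as unmastered. Recorded claims are *closed*.

An open claim is *active* if no open claim implies it. Call $k\in\Gamma^-$ and $k'\in\Gamma^+$ *adjacent* if $k\prec k'$. For an active claim $k$, let $a(k)$ be the number of active claims currently adjacent to it, or 1 if there are none. Its current *target* is $s-\log a(k)$.

1. While some open claim implies at least $\gamma^{-1/2}$ open claims, settle it.
2. Give each claim a score of zero. While some active claim has $\lambda$ times its score below its target, give one *screening item* for that attribute. Add 1 to the score if the response agrees with the claim, and subtract 1 otherwise. If the score reaches $-\lceil\log(1/\gamma)/\lambda\rceil$, settle the claim.
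3. Accept the claims that remain open, and judge the closed claims by their records.

Scores are bounded, so the procedure terminates almost surely by Proposition 1. Let $\Omega$ be the event that all checks in this stage are correct. Given Stage 1, it fails with probability at most $2we^{-s}\le\gamma$. On $\Omega$, all records are correct.

*Error probability.* Condition on Stage 1, and list the attributes so that prerequisites come first. If $x\in\Gamma^-$ lies below some member of $\Phi\cap\Gamma^+$, let $y(x)$ be the first such member in the list. Put $n(k)=|\{x:y(x)=k\}|$. These numbers are fixed before Stage 2, and they sum to at most $w$.

Suppose that $\Omega$ holds and some member of $\Phi\cap\Gamma^+$ is open at the end. Let $k$ be the first one. It is active, since an open claim implying it would be an earlier open member of $\Phi\cap\Gamma^+$.

Let $x$ be an active claim adjacent to $k$ at the end. Then $y(x)$ exists and is no later than $k$. It is also open, because recording $y(x)$ as mastered would have closed $x$. Hence $y(x)=k$. It follows that the final value of $a(k)$ is at most $\max\{1,n(k)\}$.

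Thus $\lambda$ times the score of the false claim $k$ has reached $s-\log\max\{1,n(k)\}$. By Proposition 1, the probability that this happens for some $k\in\Phi\cap\Gamma^+$ is at most

$$\sum_{k\in\Gamma^+}\max\{1,n(k)\}\,e^{-s}\le2we^{-s}.$$

Reversing the order and exchanging mastery with nonmastery gives the same bound for $\Gamma^-$. Adding the probability that $\Omega$ fails gives $6we^{-s}$.

*Cost of settling.* Let $\sigma\le2w$ be the number of claims settled. At most $|\Phi|$ of them are false. On $\Omega$, each true claim settled in step 1 closes at least $\gamma^{-1/2}$ claims, so there are at most $2\sqrt\gamma\,w$ of these. By Proposition 1, each true claim is settled in step 2 with probability at most $\gamma$. Therefore $E[\sigma]=O(\sqrt\gamma\,w)$, and settling uses $O(\sqrt\gamma\,w\ell)+O_\gamma(w)$ items in expectation.

*Cost of screening.* By Proposition 1(ii), each false claim receives $O_\gamma(1)$ screening items in expectation. For a true claim $k$, let $\tau(k)\le s$ be the largest target it had when screened, with $\tau(k)=0$ if it was never screened. Its final score is at most $\tau(k)/\lambda+1$. So the expected number of screening items for true claims is at most

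$$\frac1D\,E\sum_{k\text{ true}}\tau(k)+O(w).\tag{7}$$

Let $S_0$ consist of the true claims in $\partial\alpha$ that are active throughout step 2. Any two comparable members of $S_0$ are an inner fringe element and an outer fringe element above it, so they are adjacent. Hence $a(k)\ge d_{S_0}(k)$ at all times for $k\in S_0$, and

$$\sum_{k\in S_0}\tau(k)\le V(S_0)+O_\gamma(w)\le v(\alpha)+O_\gamma(w).\tag{8}$$

It remains to count the true claims outside $S_0$ that are active at some time in step 2. On $\Omega$, such a claim $k$ is of one of three kinds.

- It lies outside $\partial\alpha$. A true claim implying $k$ would keep $k$ inactive while open, and could not be closed without $k$ being closed. So $k$ is spurious.
- It lies in $\partial\alpha$ and is eventually closed. A correct report on another attribute cannot close a fringe element, so $k$ was itself settled. There are at most $\sigma$ such claims.
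- It lies in $\partial\alpha$, stays open, and is implied by an open claim at some time in step 2. The implying claim must be false. By step 1, there are at most $\gamma^{-1/2}|\Phi|$ such claims $k$.

Off $\Omega$, the count is at most $2w$. By Proposition 3, its expectation is therefore $O(\sqrt\gamma\,w)$. Each of these claims has $\tau(k)\le s$, so (7) and (8) prove (i).

**Proof of (ii):** Divide $\Gamma^-$ into at most $\lceil w/r\rceil$ groups of size at most $r$, and check each group at level $s$. If the report is 1, accept its claims. Otherwise check its members individually at level $s$.

Then go through $\Gamma^+$ with prerequisites first. Accept a claim if a member of $\Gamma^+$ below it has been reported unmastered, and otherwise check it at level $s$.

There are at most $3w$ checks, so all are correct with conditional probability at least $1-3we^{-s}\ge1-\gamma$. In that case $\Phi$ is identified, and $\Gamma^-$ receives at most $\lceil w/r\rceil+r|\Phi|$ checks. Moreover, every checked member of $\Gamma^+$ is then false, spurious, or in $\partial^+\alpha$. Proposition 3 gives (ii). □

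For the lower bound, consider the *reference model*: the locally independent DINA model with all slipping and guessing parameters equal to $p$. It satisfies Condition (a). In the next two propositions, the test need only have finite expected length and error at most $\varepsilon$ at each profile in this model. We use the following standard result (Kaufmann, Cappé, & Garivier, 2016, Lemma 1).

**Change of measure inequality.** *In the reference model, let $n$ count the administered items whose ideal responses differ under $\alpha$ and $\alpha'$. For any event $\mathcal E$ determined by the completed test,*

$$D\,E_\alpha[n]\ge\operatorname{kl}\bigl(P_\alpha(\mathcal E),P_{\alpha'}(\mathcal E)\bigr),$$

*where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions.*

Because binary entropy is at most $\log 2$,

$$\operatorname{kl}(u,x)\ge u\log(1/x)-\log2.\tag{9}$$

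We treat two settings together. In Setting I, $r=1$ and $\partial^*\alpha=\partial\alpha$. In Setting II, $r$ is arbitrary and $\partial^*\alpha=\partial^+\alpha$.

An item is *critical* for $\alpha$, with *pivot* $k\in\partial^*\alpha$, if its ideal responses under $\alpha$ and $\alpha\triangle\{k\}$ differ. This means $B=\{k\}$ in Setting I and $B\setminus\alpha=\{k\}$ in Setting II, so the pivot is unique. We bound critical and noncritical items separately, following the accounting used by Gu and Xu (2023) for linear orders. Below, $H$ denotes Shannon entropy.

**Proposition 5.** *Let $\mu$ be a distribution on profiles, and choose $S(\beta)\subseteq\partial^*\beta$ for each profile $\beta$. There is a random profile $\alpha$ with $H(\alpha)\ge H(\mu)-2w\log2$ for which the expected number of critical items is at least*

$$\frac{1-\varepsilon}{D}\,E_\mu V(S(\beta))-O(\gamma w\ell)-O_\gamma(w).$$

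**Proof:** Draw $\beta$ from $\mu$ and write $S=S(\beta)$. Mark each $k\in S$ independently with probability $u_k=\gamma/d_S(k)$, in the manner of Luby (1986). Obtain $\alpha$ from $\beta$ by changing the status of each marked attribute that is comparable with no other marked attribute.

The changed attributes form an antichain in $\partial\beta$. Hence $\alpha$ is a profile, and they all belong to $\partial\alpha$. Given $\alpha$, there are thus at most $2^{2w}$ possibilities for $\beta$. This proves the entropy bound.

Let $\omega$ denote $\beta$ together with its marks. Call $k\in S$ *free* if neither $k$ nor any member of $S$ comparable with it is marked. The expected number of members of $S$ that are not free is at most

$$E\sum_{k\in S}u_k(1+d_S(k))\le4\gamma w.\tag{10}$$

For free $k$, let $\omega^k$ be the outcome with $k$ marked as well. Then

$$\alpha(\omega^k)=\alpha(\omega)\triangle\{k\},\qquad P(\omega^k)\ge u_kP(\omega).$$

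In particular, $k\in\partial^*\alpha(\omega)$. Put $x_{\omega k}=P_{\alpha(\omega^k)}(\hat\alpha=\alpha(\omega))$. The map $(\omega,k)\mapsto(\omega^k,k)$ is injective, so

$$E\sum_{k\text{ free}}u_kx_{\omega k}\le\sum_{\omega'}P(\omega')\sum_kP_{\alpha(\omega')}\bigl(\hat\alpha=\alpha(\omega')\triangle\{k\}\bigr)\le\varepsilon.\tag{11}$$

Let $n_k$ count the items with pivot $k$, and put $t_k=\log(w/(\varepsilon d_S(k)))$. Apply the change of measure inequality to the event $\hat\alpha=\alpha(\omega)$. Using (9) and the inequality $\log(1/x)\ge t-xe^t$, we obtain, for free $k$,

$$D\,E_{\alpha(\omega)}[n_k]\ge(1-\varepsilon)\log\frac1{x_{\omega k}}-\log2\ge(1-\varepsilon)\left(t_k-\frac{w}{\gamma\varepsilon}u_kx_{\omega k}\right)-\log2.$$

Sum over free $k$ and average over $\omega$. By (10) and (11),

$$D\,E\sum_{k\text{ free}}n_k\ge(1-\varepsilon)\left(E_\mu V(S(\beta))-4\gamma w\ell-\frac w\gamma\right)-2w\log2.$$

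Pivots are unique, so no item is counted twice. □

**Proposition 6.** *Let $\rho=\min(r,w)$. For any random profile $\alpha$, the expected number of noncritical items is at least*

$$\frac{1-\varepsilon}{C}H(\alpha)-O(\gamma\log L)-O_\gamma(w)-O(w\log\rho).$$

*Also, $C\,E[J]\ge(1-\varepsilon)H(\alpha)-\log2$.*

**Proof:** By data processing, (9), and Gibbs' inequality, the mutual information between the true and reported profiles satisfies

$$I(\alpha;\hat\alpha)\ge(1-\varepsilon)\sum_\beta P(\alpha=\beta)\log\frac1{P(\hat\alpha=\beta)}-\log2\ge(1-\varepsilon)H(\alpha)-\log2.\tag{12}$$

Augment the record of the test with announcements, which the test itself does not use. Call an item *fresh* if its set $B$ contains no previously announced attribute. Whenever a fresh item is critical, announce its pivot and the pivot's true status. Each announcement names a new member of $\partial\alpha$, so there are at most $2w$ announcements. If $n$ is the number of fresh items, at least $n-2w$ items are therefore noncritical.

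Condition on the test's randomization and on the augmented past. An item that is not fresh has a known ideal response, so it gives no information about $\alpha$.

For a fresh item, let $u$ be the conditional probability of an announcement. A pivot is a maximal element of $B$, so at most $2\rho$ announcements are possible. The entropy of the announcement, including its possible absence, is at most

$$u\log(1/u)+u+u\log(2\rho)\le\gamma+u\log(2\rho/\gamma),$$

where we used $u\log(\gamma/u)\le\gamma-u$. The response itself adds information at most $C$, since its entropy is at most $\log2$ and equals $\log2-C$ given $\alpha$. The chain rule for mutual information now gives

$$I(\alpha;\hat\alpha)\le(C+\gamma)E[n]+2w\log(2\rho/\gamma).$$

Combining this with (12) and $H(\alpha)\le\log L$ proves the first assertion. Without announcements, the chain rule gives $I(\alpha;\hat\alpha)\le C\,E[J]$, which proves the second. □

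We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2 with $r=1$ and Conditions (a) and (b),*

$$J_1^*=(1+o(1))(1-\varepsilon)F(\mathcal P,\varepsilon),$$

*uniformly over all hierarchies. The lower bound holds even for tests required to be reliable only in the reference model.*

**Proof:** Take $\mu(\beta)=\exp\{Cv(\beta)/D-CF\}$. By (1), this is a probability distribution, and

$$\frac1C\log\frac1{\mu(\beta)}+\frac{v(\beta)}D=F\quad\text{for every profile }\beta.\tag{13}$$

For the lower bound, work in Setting I and let $S(\beta)$ attain $v(\beta)$. Add the bounds of Propositions 5 and 6 for the random profile constructed in Proposition 5. Averaging (13) over $\mu$ then gives

$$E[J]\ge(1-\varepsilon)F-O(\gamma M)-O_\gamma(w).$$

Some profile has an expected length at least this large.

For the upper bound, run Stage 1 with $\mu$ and Stage 2 as in Proposition 4(i). Then *repair* each chain $i$ in which a claim was declared false, as follows. Apply Proposition 2 again with the same $\pi_i$, and check the claims of the new estimate at level $s$. Repeat until the checks agree with the estimate. Finally, report the set of attributes given by the chain estimates, or any profile if this set is not a profile.

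Each round ends a repair with conditional probability at least $(1-\gamma)(1-2e^{-s})\ge1/2$. A repair therefore takes at most two rounds in expectation. It errs with probability at most $4e^{-s}$, and its expected length is $O(h_i+\ell)+O_\gamma(1)$. The total error probability of the test is at most $10we^{-s}=\gamma\varepsilon$.

Chain $i$ is repaired only if its first estimate was wrong or Stage 2 erred. Given the history that determines $h_i$, this has probability at most $2\gamma$. By (6) and (13), repairs use $O(\gamma M)+O_\gamma(w)$ items in expectation. Propositions 3 and 4 and Equation (13) now give, for every profile and mechanism,

$$E[J]\le F+O(\sqrt\gamma M)+O_\gamma(w).$$

Finally, as in Ben-Or and Hassidim (2008), omit the whole test with probability $(1-\gamma)\varepsilon$ and report an arbitrary profile. The result is $\varepsilon$-reliable, and its expected length is multiplied by $1-\varepsilon+\gamma\varepsilon$. We have shown that

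$$|J_1^*-(1-\varepsilon)F|\le O(\sqrt\gamma M)+O_\gamma(w)$$

for every $\gamma$. The theorem follows from (3) and (4). □

The formula simplifies when attributes have few direct prerequisites. Here $k$ is a direct prerequisite of $k'$ if $k\prec k'$ and no attribute lies strictly between them.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that each attribute has at most $\Delta$ direct prerequisites, where $\Delta$ is bounded or $\log(1+\Delta)=o(\ell)$. Then*

$$J_1^*=(1+o(1))\frac{1-\varepsilon}{C}\log\sum_\alpha\left(\frac w\varepsilon\right)^{C|\partial\alpha|/D}.$$

**Proof:** Suppose that $k\prec k'$ both lie in $\partial\alpha$. Then $k\in\partial^-\alpha$ and $k'\in\partial^+\alpha$. An attribute strictly between them could be neither mastered nor unmastered, so $k$ is a direct prerequisite of $k'$. The fringe therefore contains at most $\Delta w$ comparable pairs.

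Pad the numbers $d_{\partial\alpha}(k)$ with ones to obtain $2w$ terms. Their sum is at most $2w(1+\Delta)$, so Jensen's inequality gives

$$\ell|\partial\alpha|-2w\log(1+\Delta)\le v(\alpha)\le\ell|\partial\alpha|.$$

Replacing $v(\alpha)$ by $\ell|\partial\alpha|$ thus changes $F$ by $o(M)$. □

We next allow items that combine attributes. One such item can confirm several mastered attributes together, while each outer fringe attribute still needs its own evidence.

**Theorem 2.** *Under Assumptions 1 and 2 and Conditions (a) and (b), uniformly over all hierarchies and all $r\ge1$,*

$$\frac12-o(1)\le\frac{J_r^*}{(1-\varepsilon)G}\le1+\frac{\lceil w/r\rceil}{w}+o(1).$$

*Let $\rho=\min(r,w)$. If $w\log\rho=o(M)$, the lower bound improves to $1-o(1)$. If in addition $\rho\to\infty$, then*

$$J_r^*=(1+o(1))(1-\varepsilon)G.$$

The requirement $w\log\rho=o(M)$ holds whenever $r$ is bounded or $\log r=o(\ell)$.

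**Proof:** Take $\mu(\beta)=\exp\{C\ell|\partial^+\beta|/D-CG\}$. This is a distribution, by the bijection between profiles and antichains. Equation (13) holds with $\ell|\partial^+\beta|$ and $G$ in place of $v(\beta)$ and $F$.

Use the test of Theorem 1 with this $\mu$ and with Proposition 4(ii). It gives

$$J_r^*\le(1-\varepsilon)\left(G+\frac{\lceil w/r\rceil\ell}{D}\right)+O(r\gamma M)+O_\gamma(w).$$

Since $\ell/D\le G/w$, this proves the upper bound uniformly for $r\le r_0$, where $r_0$ is any fixed integer. For $r>r_0$, use $J_r^*\le J_{r_0}^*$ and

$$\frac{\lceil w/r_0\rceil}{w}\le\frac1{r_0}+\frac{\lceil w/r\rceil}{w}.$$

As $r_0$ is arbitrary, the upper bound is uniform in $r$.

In Setting II, Propositions 5 and 6 with $S(\beta)=\partial^+\beta$ give

$$J_r^*\ge(1-\varepsilon)G-O(\gamma M)-O_\gamma(w)-O(w\log\rho).$$

This is the improved lower bound. The last assertion follows because $\lceil w/r\rceil/w\le2/\rho$.

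For unrestricted $r$, apply Proposition 5 with $\mu$ concentrated on a profile whose outer fringe has size $w$. Separately, apply the second assertion of Proposition 6 to a uniform profile. These give

$$J_r^*\ge(1-\varepsilon)\max\left\{\frac{w\ell}D,\frac{\log L}C\right\}-o(M).$$

By (2), the maximum is at least $G/2$. □

Finally, we consider the simultaneous classification of a group, for which Wang and Douglas (2015) studied sufficient conditions.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold with $r=1$ for each of $N$ subjects. Allow the next subject and item to be chosen from all previous responses, and suppose that Condition (a) holds given that history. Let $\delta$ be fixed, $0<\varepsilon\le1/2$, and $NK/\varepsilon\to\infty$. Then the minimax expected total number of responses needed to classify everyone correctly with probability at least $1-\varepsilon$ is*

$$(1+o(1))(1-\varepsilon)\,N\,F(\mathcal P,\varepsilon/N).$$

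**Proof:** Regard the group as one subject whose hierarchy is the disjoint union of $N$ copies of $\mathcal P$. Its width is $Nw$. Attributes in different copies are incomparable, so its function $v$ is the sum of those of the copies, each computed with $\varepsilon/N$. The sum in (1) factors, and Theorem 1 applies. □

## 3. Analytical Studies

### 3.1. Study Design

To show how structure affects test length, we evaluate $F$ and $G$ analytically for six families. No simulations are reported.

1. There are no prerequisites.
2. There are $n$ unrelated chains, each of length $m\ge2$.
3. There are $n$ unrelated forks. Each is a chain of length $m$ followed by two incomparable attributes.
4. The attributes form an $n\times m$ grid with the coordinatewise order, where $m>n$.
5. The attributes are the subsets of an $n$-element set, ordered by inclusion, and $n\to\infty$.
6. There are $n$ basic and $n$ advanced attributes, joined by a $d$-regular bipartite graph of prerequisites. Here $\varepsilon$ is fixed, $n\to\infty$, and $\log d/\log n\to\theta\in[0,1]$.

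### 3.2. Results

TABLE 1. Values of $F$ and $G$ up to a factor $1+o(1)$, with $\ell=\log(w/\varepsilon)$.

| Family | $w$ | $F$ | $G$ |
|---|---|---|---|
| 1 | $K$ | $K\ell/D$ | $K\ell/D$ |
| 2 | $n$ | $n\left(\frac{\log m}C+\frac{2\ell}D\right)$ | $n\left(\frac{\log m}C+\frac{\ell}D\right)$ |
| 3 | $2n$ | $n\left(\frac{2\ell}D+\max\left\{\frac{\log m}C,\frac\ell D\right\}\right)$ | $n\left(\frac{\ell}D+\max\left\{\frac{\log m}C,\frac\ell D\right\}\right)$ |
| 4 | $n$ | $n\left(\frac{\log(m/n)}C+\frac{2\ell}D\right)$ | $n\left(\frac{\log(m/n)}C+\frac{\ell}D\right)$ |
| 5 | $\binom n{\lfloor n/2\rfloor}$ | $2w\ell/D$ | $w\ell/D$ |
| 6 | $n$ | $\max\{1,2-2\theta\}\frac{n\log n}D$ | $\frac{n\log n}D$ |

The simplification in Corollary 1 applies to the first five families. Put $x=e^{C\ell/D}$. For Families 1 to 3, the sums $\sum_\alpha x^{|\partial\alpha|}$ are

$$(2x)^K,\qquad\bigl(2x+(m-1)x^2\bigr)^n,\qquad\bigl(x+(m+2)x^2+x^3\bigr)^n.$$

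Their antichain polynomials are $(1+x)^K$, $(1+mx)^n$, and $(1+(m+2)x+x^2)^n$. Family 2 with $n=1$ agrees with the result of Gu and Xu (2023). Family 3 shows that the optimum can be smaller than the worst search cost plus the worst confirmation cost. Whether the many profiles along a stem or the single profile at its fork dominate depends on the noise level.

In Family 4, profiles are lattice paths and fringe elements are their corners. There are $\binom{m+n}n$ profiles. Of these, at least $\binom{m-1}n$ have a fringe of size $2n$, and $\binom mn$ have an outer fringe of size $n$. All three binomial coefficients have logarithm $n\log(m/n)+O(n)$. Identifying a profile with single-attribute items is equivalent to merging two sorted lists. So this row supplies the leading constant for noisy merging, a problem studied up to constant factors by Feige et al. (1994).

In Family 5, each chain has at most $n+1$ members, so $\log L\le w\log(n+2)=o(w\ell)$. The profile consisting of all subsets of size at most $\lfloor n/2\rfloor$ has a fringe of size $(2-o(1))w$. Profiles here are the zero sets of monotone Boolean functions. This row therefore gives the leading constant for identifying such a function from noisy evaluations.

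Family 6 shows that the terms $d_S(k)$ cannot be dropped from (1). Here $\log L=O(n)$ is negligible. At the profile containing exactly the basic attributes, take $S$ to be one level or both levels. These choices give $V(S)=(1+o(1))n\log n$ and $V(S)=(2-2\theta+o(1))n\log n$.

Conversely, suppose that a set $S$ has $b_1$ members with fewer than $d/\log n$ neighbors in $S$, and $b_2$ other members. Counting the edges leaving $S$ gives $b_1(1-1/\log n)\le2n-b_1-b_2$. Thus $2b_1+b_2\le2n+o(n)$, and

$$V(S)\le\bigl(b_1+(1-\theta)b_2+o(n)\bigr)\log n\le\bigl(\max\{1,2-2\theta\}+o(1)\bigr)n\log n.$$

In this family, additional prerequisites shorten the optimal test until each advanced attribute has about $\sqrt n$ of them. Beyond that point they have no first-order effect.

## 4. Discussion

A known margin around 0.5 is enough to attain the shortest possible adaptive test, to first order, for single-attribute items under any hierarchy. The test estimates no item parameters and needs neither local independence nor a second subject. Its worst-case expected length is asymptotically that of the best test designed for the DINA model with known slipping and guessing parameters $0.5-\delta$. Calibration can still help when some items are better than this margin guarantees.

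The results also identify what makes a domain hard to diagnose. For every $r$, the optimal length has order $\log L+w\log(w/\varepsilon)$, which can be far below $K$. For single-attribute items, the leading constant is determined by the fringes of the profiles. By Corollary 2, testing a group jointly gives no first-order minimax saving, as $\varepsilon\to0$, over testing each subject separately at error $\varepsilon/N$.

Several limitations remain. The results are asymptotic, and the remainder terms may be large at classroom test lengths. The factor $1-\varepsilon$ comes from occasionally omitting the test. One would not do this in practice, and the expected length is then at most $(1+o(1))F$. Stage 1 maintains weights on all profiles, and we make no claim of computational efficiency. The hierarchy, the Q-matrix, and the margin are assumed to be correct.

For fixed $r\ge2$, Theorem 2 leaves a gap of a factor $1+\lceil w/r\rceil/w$. An item can then search for one attribute while confirming mastery of another, and our lower bound does not account for the cost of that confirmation. The exact constant for these pools is open in general, as it is for pools with no limit on $r$.
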